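# Nowhere Consistent: Generic High-Dimensional Games with Three or More Players Admit No Taylor-Consistent Opponent Shaping

Claude

*Autonomous unpublished manuscript*

## Abstract

Opponent shaping is *consistent* when every agent differentiates through the updates that its opponents actually use. Willi et al. (2022) expressed this requirement as a system of equations, in an exact form and in the Taylor form of the original LOLA algorithm. They left open whether solutions exist in general games, and what happens beyond two players. We show that a third player creates an obstruction on arbitrarily small parameter regions. Suppose there are $n\ge3$ players, two of whom have at least $n+2$ parameters each. We prove that a Baire-generic smooth game has **no continuous Taylor-consistent update on any open set, at any look-ahead rate**. With two players, such updates always exist locally on an open dense set. For exact consistency we prove two further results. First, there are smooth three-player games, with four parameters in total, that have no exactly consistent update on any open set at any look-ahead rate. Second, near generic points of generic games of the above dimensions, a smooth exactly consistent update with small value and Jacobian cannot depend on the losses with Hölder exponent above $1/2$.

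## 1. Introduction

In a general-sum game, an agent's parameters affect both its current loss and what its opponents learn next. Learning with Opponent-Learning Awareness (LOLA; Foerster et al., 2018) exploits this by differentiating through a predicted opponent update. The prediction is a naive gradient step, so it is wrong when the opponents also use LOLA. Higher-order LOLA (HOLA) iterates the construction, but each order still models its opponents as one order below itself.

Willi et al. (2022) proposed to end this regress at a fixed point. They call update functions *consistent* if each is the shaping update against the others, and their method, COLA, trains networks to approximate such functions. This presupposes that there is something to approximate. One might expect at least a local existence theorem, since at look-ahead rate $\alpha=0$ the equations are trivial and they can be solved to every order in $\alpha$. We show that, with three or more players, no such theorem holds for smooth games.

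**Contributions.** Our main result, in Section 4.3, concerns Taylor consistency, in which the loss is expanded to first order in the opponents' steps. This is the form used in the original LOLA and in its $n$-player version (Letcher et al., 2019). If $n\ge3$ and two players have at least $n+2$ parameters each, then a generic smooth game has no continuous Taylor-consistent update on any open set, for any $\alpha>0$ (Theorem 4.5). The updates are not assumed to be small, differentiable or related to HOLA.

Second, in Sections 4.1 and 4.2, we identify the cause. It is an open and dense condition on the first two derivatives of the losses, which we call *twistedness*. It says that the directions in which the players would like to push one another fail to commute.

Third, in Section 4.4, we turn to exact consistency. We construct three-player games with four parameters in which it fails on every open set and for every $\alpha$, even for locally integrable updates (Theorem 4.6). Near twisted points of arbitrary smooth games, we show that smooth exact solutions with small value and Jacobian are unstable under perturbations of the losses (Theorem 4.7).

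Finally, in Section 4.5, we draw consequences for HOLA and COLA. We do not prove generic nonexistence for the exact equations, and our nonexistence theorems do not apply to analytic losses. Section 5 discusses these limits.

## 2. Related work

The closest work is Willi et al. (2022). For two players, they show that the limit of HOLA is consistent when the iterates and their gradients converge. They also find explicit solutions in two quadratic games, and show that solutions need not be unique or preserve stable fixed points. Existence in general games and the extension to more players are among their open problems.

Several later methods change the shaping objective. POLA (Zhao et al., 2022) uses proximal steps, and M-FOS (Lu et al., 2022) learns a meta-policy. Meta-Value Learning (Cooijmans et al., 2023) fits a model to a different implicit equation. Calderone et al. (2023) characterize consistent conjectural variations in quadratic games through Riccati equations. We know of no published result that decides local solvability of the consistency equations for three or more players.

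Our methods come from the theory of partial differential equations. Lewy (1957) found a smooth linear equation with no solution on any open set, using a category argument. Hörmander (1960) explained this through concentrated approximate solutions of the transposed equation, and we follow his strategy. Expansions in polynomials times a Gaussian at multiple characteristics go back to Boutet de Monvel (1974) and Sjöstrand (1974). Corwin and Rothschild (1981) derive nonsolvability from kernels of model operators. Theorem 4.6 uses the sign-change mechanism of Mizohata (1962), produced by lower-order terms as in Mendoza and Uhlmann (1983). The category argument in Theorem 4.5 is in the spirit of Fort (1951).

Hörmander's bracket criterion concerns scalar operators with complex principal symbols, whereas the consistency equations form a real system whose coefficients and right-hand side come from the same losses. We therefore prove the nonsolvability statements that we need directly.

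## 3. Background

### 3.1 Differentiable games

In an $n$-player differentiable game (Balduzzi et al., 2018), player $i$ controls $\theta_i\in\mathbb R^{d_i}$ and minimizes $L^i(\theta)$, where $\theta=(\theta_1,\dots,\theta_n)\in\mathbb R^d$. We write $\nabla_i$ for the gradient in $\theta_i$, and $-i$ for the other players.

Let $\mathcal G=C^\infty(\mathbb R^d,\mathbb R^n)$ be the space of smooth games, with the topology of uniform convergence of all derivatives on compact sets. It is separable and completely metrizable. A property is *generic* if it holds on a countable intersection of open dense sets. By Baire's theorem, such an intersection is dense.

### 3.2 LOLA and consistency

Given an update function $f=(f_1,\dots,f_n)$, player $i$'s *anticipated loss* is

$$
u_i=L^i(\theta_i,\theta_{-i}+f_{-i})\quad\text{(exact)},\qquad
u_i=L^i+\sum_{j\ne i}\nabla_jL^i\cdot f_j\quad\text{(Taylor)}.
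$$

The shaping update against $f$ at look-ahead rate $\alpha>0$ is $(-\alpha\nabla_iu_i)_i$. Iterating this map from $f=0$ gives naive learning, then LOLA, then HOLA of increasing order.

**Definition 3.1 (Consistency).** A continuous update $f$ on a nonempty open set $\Theta\subseteq\mathbb R^d$ is *exactly consistent*, respectively *Taylor consistent*, if the corresponding anticipated losses satisfy

$$
f_i=-\alpha\nabla_iu_i\qquad(i=1,\dots,n)\tag{1}
$$

on $\Theta$ in the sense of distributions.

Every continuous pointwise solution satisfies this definition. For $n=2$ and $\Theta=\mathbb R^d$, these are the equations of Willi et al. (2022, Section 4.1 and Appendix C). The two notions coincide when each loss is affine in the opponents' parameters.

For $i\neq j$, define the *externality field* $X_{ij}=\nabla_jL^i\cdot\nabla_j$, and put $X_{ii}=0$. We regard vector fields both as differential operators and as $\mathbb R^d$-valued functions. Thus $-X_{ij}$ is the direction in which player $i$ would like player $j$ to move. Substituting (1) into the Taylor anticipated losses gives the linear system

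$$
\mathcal Pu=L,\qquad(\mathcal Pu)_i:=u_i+\alpha\sum_jX_{ij}u_j.\tag{2}
$$

Conversely, a smooth solution of (2) gives a Taylor-consistent update through (1). For the bilinear pairing $\langle u,\psi\rangle=\int\sum_iu_i\psi_i$, the transpose of $\mathcal P$ is

$$
(\mathcal P^\top\psi)_j=\psi_j-\alpha\sum_i\operatorname{div}(\psi_iX_{ij}).\tag{3}
$$

### 3.3 Two players

For comparison, classical theory solves (2) locally when $n=2$. Suppose $X_{12}$ and $X_{21}$ are nonzero at a point. Choose a linear coordinate $\tau$ along which both have a nonzero component, and divide each equation by that component. After reordering the equations, the system reads

$$
\partial_\tau u+\sum_mA_m\partial_mu+Cu=g
$$

with diagonal $A_m$. Linear systems of this form with smooth data and symmetric $A_m$ have smooth local solutions (Friedrichs, 1954).

If instead one field vanishes identically near the point, (2) is solved by substitution. These two cases cover an open dense set of points, for every smooth game and every $\alpha$.

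## 4. Method and theory

From now on $n\ge3$. We write $\mathrm i=\sqrt{-1}$, and $O(h^\infty)$ means $O(h^r)$ for every $r$ as $h\downarrow0$.

### 4.1 Twisted games

Consider any family of smooth real fields $X_{ij}$ such that $X_{ii}=0$ and $X_{ij}$ takes values in player $j$'s block $\mathbb R^{d_j}$. Fix a point $\theta_0$. For $\xi=(\xi_1,\dots,\xi_n)\in\mathbb R^d$ and $k\in\mathbb C^n$, define

$$
M(\xi)_{ji}=\xi\cdot X_{ij}(\theta_0),\qquad X_j^k=\sum_ik_iX_{ij}.
$$

Row $j$ of the matrix $M(\xi)$ depends only on $\xi_j$. The Lie bracket of two fields is $[X,Y]=DY\,X-DX\,Y$.

**Definition 4.1 (Twistedness).** The family is *twisted at $\theta_0$* if there are $\xi_3,\dots,\xi_n$ with the following properties.

1. Rows $3,\dots,n$ of $M(\xi)$ are linearly independent. Let $k,k'\in\mathbb R^n$ be a basis of their common kernel.
2. The following $2n+4$ fields are linearly independent at $\theta_0$: the $X_{i1}$ with $i\ne1$, the $X_{i2}$ with $i\neq2$, and the six pairwise brackets of $X_1^k,X_1^{k'},X_2^k,X_2^{k'}$.

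A game is twisted at $\theta_0$ if its externality fields are.

The kernel basis can be chosen locally continuously. Both conditions therefore survive small changes of $\xi_3,\dots,\xi_n$ and of the values and first derivatives of the fields.

**Proposition 4.2.** *Suppose $d_1,d_2\ge n+2$. For each $\theta_0$, the games twisted at $\theta_0$ form an open dense subset of $\mathcal G$. Hence a generic game is twisted on an open dense set of points.*

*Proof.* In Appendix A. ∎

### 4.2 Tests that consistent updates must pass

If $\mathcal P^\top\psi$ is very small, then the right-hand side of any equation $\mathcal Pu=G$ with a bounded solution is almost orthogonal to $\psi$. Twistedness supplies such test functions on arbitrarily small regions.

**Definition 4.3 (Packets).** A *packet* at $\theta_0$, with frequency $\xi\ne0$, polarization $c\in\mathbb C^n$ and shape $S$, is a family

$$
\psi_h(\theta)=\chi(\theta)\,e^{\mathrm i\,\xi\cdot t/h-S(t,t)/2}\sum_{m=0}^{m_0}h^mp_m(t),\qquad t=\frac{\theta-\theta_0}{h}.
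$$

Here $S$ is a complex symmetric bilinear form with positive definite real part. The $p_m$ are $\mathbb C^n$-valued polynomials with $p_0=c$, and $\chi$ is a smooth compactly supported cutoff equal to $1$ near $\theta_0$.

Packets have two elementary properties.

- **(W1)** We have $\sup|\psi_h|=O(1)$ and $\int|\psi_h|=O(h^d)$. Within distance $O(h^3)$ of $\theta_0$, we have $\psi_h=c+O(h)$.
- **(W2)** Suppose $\xi_j\ne0$, and $F$ and all its $\theta_j$-derivatives are bounded on the support of $\chi$. Then $\int F\psi_h$ and $\int F\,\mathcal P^\top\psi_h$ are $O(h^\infty)$, with constants depending on $F$ only through these bounds.

For (W2), each integration by parts in $\theta_j$ gains $h^2$ from the phase and loses at most $h^{-1}$ from the amplitude.

**Proposition 4.4.** *Fix a cutoff $\chi$.*

*(a) Let $\xi_3,\dots,\xi_n,k,k'$ be as in Definition 4.1. There are $\xi_1,\xi_2$ and $S$, depending only on the fields and on $k,k'$, with the following property. For every $r$ and $\alpha>0$, some packet with frequency $\xi$, polarization $c=k+\mathrm ik'$ and shape $S$ satisfies*

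$$\sup|\mathcal P^\top\psi_h|=O(h^r).$$

*(b) Suppose instead that the first two rows of $M(\xi)$ are independent and annihilate $c$. Then the same bound can be achieved for the first two components of $\mathcal P^\top\psi_h$, with $S(t,t)=|t|^2$.*

*In both cases the coefficients of the $p_m$ are polynomials in $1/\alpha$, and all estimates are uniform for $\alpha$ in compact subsets of $(0,\infty)$.*

*Proof.* In Appendix B. Part (a) reduces to a $2\times2$ operator on polynomials. We choose the frequency so that this operator has a kernel and is also surjective. The kernel gives the leading term, and surjectivity removes every later error. ∎

### 4.3 Taylor consistency generically fails everywhere

**Theorem 4.5.** *Let $n\ge3$, and suppose two players have at least $n+2$ parameters each. For a generic $L\in\mathcal G$, there is no $\alpha>0$ and no nonempty open set on which $L$ has a continuous Taylor-consistent update.*

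*Proof.* In Appendix C. A category argument shows that any solution in a generic game would persist, approximately, under a dense set of small perturbations of the game. We then add a ripple to one loss that is small in any prescribed number of derivatives, yet is detected by a packet. ∎

By Section 3.3, three is the smallest number of players for which this can happen.

### 4.4 Exact consistency

Let $\mathcal D$ be the set of triples $(g,a,b)\in C^\infty(\mathbb R^2)\times C^\infty(\mathbb R)^2$ with $a,b\ge1$. It is closed in this product, hence completely metrizable. The primitives $A(s)=\int_0^sa$ and $B(t)=\int_0^tb$ are diffeomorphisms of $\mathbb R$. With $\theta_1=(x,y)$ and scalar $\theta_2,\theta_3$, consider the game

$$
\begin{aligned}
L^1&=g(x,y)+\theta_2+x\theta_3,\\
L^2&=\tfrac12\theta_2^2+a(A^{-1}(\theta_2))\,(x+\theta_3),\\
L^3&=\tfrac12\theta_3^2+b(B^{-1}(\theta_3))\,(y+\theta_2).
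\end{aligned}\tag{4}
$$

Each loss is affine in the opponents' parameters, so (1) makes sense for every locally integrable $f$.

**Theorem 4.6.** *For generic $(g,a,b)\in\mathcal D$, the game (4) has no locally integrable exactly consistent update on any nonempty open set, for any $\alpha>0$. This remains true after adding players or parameters on which these three losses do not depend.*

*Proof.* In Appendix D. ∎

The choice $g=(x^2+y^2)/2$, $a=b=1$ gives a strongly monotone quadratic game. The games of Theorem 4.6 approximate it in $\mathcal G$, so they can be strongly monotone on any prescribed ball.

In general games the exact equations are nonlinear. There we obtain an instability result.

**Theorem 4.7.** *Let $L\in\mathcal G$ be twisted at $\theta_0$. There is $\varepsilon>0$ with the following property. Suppose $f$ is smooth and exactly consistent at some rate $\alpha$ on a ball $\Theta\ni\theta_0$, and*

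$$|f(\theta_0)|+\|Df(\theta_0)\|<\varepsilon.$$

*Then for every $N\ge1$ and $\gamma>1/2$, there are smooth games $L'$, with $\delta=\|L'-L\|_{C^N(\mathbb R^d)}>0$ arbitrarily small, for which no continuous exactly consistent update $f'$ on $\Theta$ at rate $\alpha$ satisfies $\sup_\Theta|f'-f|\le\delta^\gamma$.*

*Proof.* In Appendix E. ∎

Every finite order of HOLA is locally Lipschitz in the losses, from a suitable $C^N$ norm to the uniform norm on $\Theta$. It also produces smooth updates of size $O(\alpha)$ in $C^1(\Theta)$. Theorem 4.7 shows that, for small $\alpha$, no rule with these two properties is exactly consistent for all games near a twisted one. This includes twisted quadratic games, even though they have affine consistent updates for small $\alpha$ by the implicit function theorem.

### 4.5 Consequences for HOLA and COLA

Up to normalization, the consistency loss minimized by COLA on $\Theta$ is

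$$
C_\Theta(f)=\int_\Theta\sum_i|f_i+\alpha\nabla_iu_i|\,d\theta .
$$

**Corollary 4.8.** *Take the Taylor formulation in a game from Theorem 4.5, or either formulation in a game from Theorem 4.6. For every ball $\Theta$ and every $\alpha>0$:*

1. *HOLA does not converge uniformly on $\Theta$.*
2. *If Lipschitz updates $f^m$ satisfy $C_\Theta(f^m)\to0$, then $\sup_\Theta|f^m|+\operatorname{Lip}_\Theta(f^m)\to\infty$.*

*Proof.* If updates converge uniformly, so do their anticipated losses, and the gradients of these converge as distributions. A uniform limit of HOLA would therefore satisfy (1). So would a uniform limit of updates with $C_\Theta(f^m)\to0$. If the second claim failed, the Arzelà–Ascoli theorem would provide such a limit along a subsequence. ∎

## 5. Conclusion and Future Work

Local existence of consistent opponent shaping depends on the number of players. Two players can always be Taylor consistent near a dense set of parameters. With three or more players and enough parameters, a generic smooth game allows this nowhere. Exact consistency can also fail everywhere, and near twisted points its small smooth solutions cannot be selected in a Lipschitz way.

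Three questions remain. First, we do not know whether exact solutions generically fail to exist. The exponent $1/2$ in Theorem 4.7 marks the point at which quadratic terms could cancel the obstruction. Second, analytic games form a meagre set, so Theorem 4.5 says nothing about a particular analytic game, although Theorem 4.7 does apply to twisted ones. Third, Corollary 4.8 does not give a positive lower bound on the consistency loss over all updates. It would be useful to know how quickly the Lipschitz constant of a learned update must grow as its loss decreases.

## Appendix A. Proof of Proposition 4.2

Openness was noted after Definition 4.1. For density, translate $\theta_0$ to the origin. We first exhibit one twisted game.

Name $n+2$ of player 1's coordinates $x_2,\dots,x_n,p_1,p_2,p_3$, and $n+2$ of player 2's coordinates $y_1,y_3,\dots,y_n,q_1,q_2,q_3$. For $j\ge3$, let $r_j$ be a coordinate of player $j$, and let $\xi_j$ be the corresponding unit vector. Set

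$$
\begin{aligned}
L^1&=y_1+q_1y_3+q_2x_3+r_n,\\
L^2&=x_2+p_1x_3+p_2y_3+p_3y_1-r_n,\\
L^3&=x_3+y_3+q_3x_3,\\
L^i&=x_i+y_i+r_{i-1}\qquad(4\le i\le n).
\end{aligned}
$$

For $3\le j<n$, row $j$ of $M(\xi)$ is $e_{j+1}$, and row $n$ is $e_1-e_2$. These rows are independent, with kernel basis $k=e_1+e_2$, $k'=e_3$. The four fields of Definition 4.1 are therefore $X_{21},X_{31},X_{12},X_{32}$.

At the origin, $X_{i1}=\partial_{x_i}$ for $i\ne1$ and $X_{i2}=\partial_{y_i}$ for $i\neq2$. The brackets there are

$$
\begin{aligned}
[X_{31},X_{21}]&=\partial_{p_1},&[X_{32},X_{21}]&=\partial_{p_2},&[X_{12},X_{21}]&=\partial_{p_3},\\
[X_{32},X_{12}]&=\partial_{q_1},&[X_{31},X_{12}]&=\partial_{q_2},&[X_{31},X_{32}]&=\partial_{q_3}.
\end{aligned}
$$

These $2n+4$ vectors are independent, so the game is twisted at $0$.

Now keep $\xi_3,\dots,\xi_n$ and let the game vary. Let $\Delta$ be the minor of rows $3,\dots,n$ obtained by deleting columns $1$ and $3$. It is nonzero in the example. Wherever $\Delta\ne0$, the kernel basis normalized by $(k_1,k_3)=(1,0)$ and $(k_1',k_3')=(0,1)$ is a rational function of the first derivatives of $L$ at $0$.

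The Gram determinant of the $2n+4$ vectors is then a rational function of the derivatives of order at most two. Multiplying by a sufficiently high power of $\Delta$ gives a polynomial whose nonvanishing implies twistedness. It is nonzero in the example, so its zero set has empty interior. Adding an arbitrarily small quadratic game therefore makes any game twisted at $0$.

The last statement of the proposition follows by intersecting over rational $\theta_0$, since the set of twisted points of a game is open. ∎

## Appendix B. Proof of Proposition 4.4

Translate $\theta_0$ to the origin.

**Expansion.** Write $e_h=e^{\mathrm i\xi\cdot t/h-S(t,t)/2}$. For a $\mathbb C^n$-valued polynomial $p(t)$ with components $p^i$, equation (3) gives

$$
\begin{aligned}
-\frac{h^2}{\alpha e_h}\big(\mathcal P^\top(e_hp)\big)_j
={}&\sum_iX_{ij}(ht)\cdot\big(\mathrm i\xi+h(\nabla_t-St)\big)p^i\\
&+h^2\Big(\sum_i(\operatorname{div}X_{ij})(ht)\,p^i-\frac{p^j}{\alpha}\Big).
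\end{aligned}
$$

Taylor expansion in $h$ turns the right-hand side into a formal series $\sum_mh^mT_mp$. Each $T_m$ maps polynomials to polynomials, and $\alpha$ enters only through the term $-1/\alpha$ in $T_2$. The first two operators are

$$
T_0=\mathrm iM(\xi),\qquad(T_1p)_j=\sum_i\widehat X_{ij}\,p^i,
$$

where, for any real or complex field $X$,

$$
\widehat X=X(0)\cdot\nabla_t-S(X(0),t)+\mathrm i\,\xi\cdot DX(0)t.\tag{5}
$$

Put $E_m=\sum_{l\le m}T_{m-l}\,p_l$. Suppose a given component of each of $E_0,\dots,E_{m_0}$ vanishes. Then that component of $\mathcal P^\top\psi_h$ is $O(h^{m_0-1})$ uniformly. Indeed, the remainders are bounded by $h^{m_0-1}$ times a polynomial in $|t|$ times $|e_h|$, and terms involving $\nabla\chi$ are exponentially small. It therefore suffices to solve the equations $E_m=0$ in the required components.

Let $\Pi$ denote projection onto the first two components. In case (b), $\Pi T_0$ is surjective and $\Pi T_0c=0$. We can thus solve $\Pi E_m=0$ successively for $p_m$, which proves (b). The rest of the proof concerns (a).

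**Choice of frequency.** Let $c=k+\mathrm ik'$ and $Z_j=X_j^c$ for $j=1,2$. By the independence in Definition 4.1, we can choose $(\xi_1,\xi_2)$ orthogonal to every $X_{i1}(0)$ and $X_{i2}(0)$, with any prescribed values on the six real brackets.

Prescribing these six numbers is equivalent to prescribing the complex number $\xi\cdot[Z_1,Z_2](0)$ and the Hermitian matrix $-\mathrm i\,\xi\cdot[Z_j,\bar Z_l](0)$. We require

$$
\xi\cdot[Z_1,Z_2](0)=0,\qquad
-\mathrm i\,\xi\cdot[Z_j,\bar Z_l](0)=H_{jl},\qquad
H=\begin{pmatrix}1&\mathrm i\\-\mathrm i&2\end{pmatrix}.\tag{6}
$$

The matrix $H$ is positive definite. The first two rows of $M(\xi)$ vanish and the others are independent. Hence the matrix $T_0$ has range $\ker\Pi$, and its kernel is spanned by $c$ and $\bar c$.

**Choice of shape.** Put $v_j=Z_j(0)$, and define $w_j\in\mathbb C^d$ by $w_j\cdot t=\mathrm i\,\xi\cdot DZ_j(0)t$. All dot products are bilinear. Equation (6) says that

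$$
w_1\cdot v_2=w_2\cdot v_1,\qquad w_j\cdot\bar v_l+\bar w_l\cdot v_j=H_{jl}.\tag{7}
$$

The vectors $v_1,v_2,\bar v_1,\bar v_2$ are independent. To see this, note that the two pairs lie in different blocks, so dependence would give $X_j^\kappa(0)=0$ for some $j\in\{1,2\}$ and some nonzero $\kappa\in\operatorname{span}(k,k')$. Independence of the $X_{ij}(0)$, $i\ne j$, then forces $\kappa$ to be a multiple of $e_j$. Thus $X_j^\kappa\equiv0$, contradicting independence of the brackets.

Complete these four vectors to a basis by real vectors $b_1,\dots,b_{d-4}$. Define a symmetric bilinear form by

$$
\begin{aligned}
S(v_j,t)&=w_j\cdot t,&
S(\bar v_j,\bar v_l)&=-\overline{w_j\cdot v_l},\\
S(\bar v_j,b_m)&=-\overline{w_j\cdot b_m},&
S(b_m,b_{m'})&=\delta_{mm'}.
\end{aligned}
$$

The first identity in (7) makes these assignments compatible with symmetry. Write a real vector as

$$
t=\sum_j(z_jv_j+\bar z_j\bar v_j)+\sum_ms_mb_m .
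$$

Then

$$
\operatorname{Re}S(t,t)=\sum_{j,l}H_{jl}z_j\bar z_l+\sum_ms_m^2,
$$

so $S$ has positive definite real part.

We now compute the operators (5) in the coordinates $(z,\bar z,s)$. For $Z_l$, the two multiplication terms cancel. For $\bar Z_l$, they add up to $-S(\bar v_l,t)-\bar w_l\cdot t$. This linear form equals $-H_{jl}$ on $v_j$, by (7), and vanishes on every $\bar v_j$ and $b_m$. Therefore

$$
\widehat Z_l=\partial_{z_l},\qquad
\widehat{\bar Z}_l=\partial_{\bar z_l}-\ell_l,\qquad
\ell_1=z_1-\mathrm iz_2,\quad\ell_2=\mathrm iz_1+2z_2 .
$$

**The reduced operator is surjective.** For scalar polynomials $F,G$, define $R(F,G)=\Pi T_1(Fc+G\bar c)$. By the last display,

$$
R(F,G)_l=\partial_{z_l}F-\ell_lG+\partial_{\bar z_l}G\qquad(l=1,2).
$$

In particular $R(1,0)=0$. We claim that $R$ maps onto all pairs of polynomials.

First omit the last term, and call the resulting operator $R_0$. Let $\mathcal H_m$ be the homogeneous polynomials of degree $m$ in $z_1,z_2$, with $\mathcal H_{-1}=0$. For $m\ge0$,

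$$
R_0:\mathcal H_{m+1}\oplus\mathcal H_{m-1}\longrightarrow\mathcal H_m\oplus\mathcal H_m,
$$

and both spaces have dimension $2m+2$.

If $R_0(F,G)=0$, then $F$ is annihilated by the derivation $\ell_2\partial_{z_1}-\ell_1\partial_{z_2}$. On $\mathcal H_1$, this derivation has eigenvalues $\mathrm i(1\pm\sqrt2)$. Its eigenvalues on $\mathcal H_{m+1}$ are therefore

$$
\mathrm i\big(m+1+(\nu_1-\nu_2)\sqrt2\big),\qquad\nu_1,\nu_2\in\mathbb Z_{\ge0},\quad\nu_1+\nu_2=m+1.
$$

None is zero, because $\sqrt2$ is irrational. Hence $F=0$, and then $G=0$. The displayed map is thus bijective.

Treating $\bar z$ and $s$ as parameters, we obtain a linear right inverse of $R_0$ on all pairs of polynomials that preserves the degree in $\bar z$. The omitted term strictly lowers that degree. Induction on the degree in $\bar z$ shows that $R$ is surjective.

**Solving to all orders.** Take $p_0=c$. Then $E_0=0$ and $\Pi E_1=R(1,0)=0$.

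Suppose $p_0,\dots,p_m$ have been chosen so that $E_0=\dots=E_m=0$ and $\Pi E_{m+1}=0$. The last expression does not involve $p_{m+1}$, since $\Pi T_0=0$. As $T_0$ has range $\ker\Pi$, we can choose $p_{m+1}$ with $E_{m+1}=0$.

Adding $Fc+G\bar c$ to $p_{m+1}$ preserves this equation and changes $\Pi E_{m+2}$ by $R(F,G)$. By surjectivity we can make $\Pi E_{m+2}=0$, which completes the induction.

In both (a) and (b), using fixed linear right inverses makes each $p_m$ polynomial in $1/\alpha$. This gives the uniformity statement. ∎

## Appendix C. Proof of Theorem 4.5

Relabel the players so that $d_1,d_2\ge n+2$.

**The generic set.** For each ball $\Theta$ with rational centre and radius, let $\mathcal T_\Theta$ be the set of triples

$$
(L,\alpha,f)\in\mathcal G\times(0,\infty)\times C(\overline\Theta,\mathbb R^d)
$$

such that $f$ is Taylor consistent for $L$ on $\Theta$ at rate $\alpha$. Let $\mathcal T^0_\Theta$ be the subset on which $f_3=\dots=f_n=0$. Each of these countably many spaces has a countable base.

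For each basic set $\mathcal N$, let $F_{\mathcal N}$ be the closure of its projection to $\mathcal G$. The boundary of a closed set is closed and nowhere dense. Together with Proposition 4.2, this shows that a generic game $L$ has the following properties.

1. At every rational point, $L$ is twisted and $\nabla_1L^1\ne0$.
2. If $L\in F_{\mathcal N}$ for a basic set $\mathcal N$, then $L$ lies in the interior of $F_{\mathcal N}$.

Suppose such a game has a Taylor-consistent update on some open set. After restriction, $(L,\alpha,f)\in\mathcal T_\Theta$ for some rational ball $\Theta$. We derive a contradiction.

**Choice of packet.** We select a point $\theta_0\in\Theta$, packet data $\xi,c,S$ and a player $i$ such that

$$
c_i\ne0,\qquad\kappa:=\xi_{-i}\cdot f_{-i}(\theta_0)\ne0.\tag{8}
$$

*Case 1: $f_j\not\equiv0$ for some $j\ge3$.* Put $\mathcal T=\mathcal T_\Theta$, and choose a rational $\theta_0\in\Theta$ with $f_j(\theta_0)\neq0$. Take $\xi_3,\dots,\xi_n$ as in Definition 4.1. By openness we may assume $\xi_j\cdot f_j(\theta_0)\ne0$.

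Proposition 4.4(a) supplies $\xi_1,\xi_2,c,S$. Since $k$ and $k'$ are independent, $c$ has at least two nonzero entries, so we can choose $i\ne j$ with $c_i\ne0$. If $\kappa=0$, replace $\xi_j$ by $2\xi_j$. This leaves $k,k',\xi_1,\xi_2,S$ unchanged and makes $\kappa$ nonzero.

*Case 2: $f_3=\dots=f_n=0$.* Put $\mathcal T=\mathcal T^0_\Theta$. If $f$ vanished identically, (1) would give $\nabla_1L^1=0$ on $\Theta$, contradicting property 1. So $(f_1,f_2)(\theta_0)\ne0$ at some rational $\theta_0\in\Theta$.

Twistedness gives $X_{12}(\theta_0)\ne0$ and $X_{21}(\theta_0)\ne0$. We can therefore choose $\xi$, with every block nonzero, such that

$$
M(\xi)_{12}\ne0,\qquad M(\xi)_{21}\ne0,\qquad\xi\cdot f(\theta_0)\ne0.
$$

The upper left $2\times2$ block of $M(\xi)$ has zero diagonal and is thus invertible. Hence the first two rows annihilate some $c$ with $c_3=1$. Take $i=3$ and use Proposition 4.4(b).

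**Perturbing the game.** Translate $\theta_0$ to the origin, and put

$$
\gamma=\frac{c_i}2\int e^{-S(t,t)/2}\,dt,\qquad\Gamma=|c_i|\int|e^{-S(t,t)/2}|\,dt .
$$

The first integral equals $(2\pi)^{d/2}(\det S)^{-1/2}$, so $\gamma\ne0$. Fix $\delta>0$ with $\delta|\xi|\Gamma\le|\kappa\gamma|/2$.

Choose a basic neighbourhood $\mathcal N$ of $(L,\alpha,f)$ in $\mathcal T$ all of whose members $(L',\alpha',f')$ satisfy

$$
|\alpha'-\alpha|<\alpha/2,\qquad\sup_\Theta|f'-f|<\delta .
$$

By property 2, $F_{\mathcal N}$ is a neighbourhood of $L$. It therefore contains all games sufficiently close to $L$ in some $C^{r_0}$ norm on some compact set. Fix $N>2r_0+2$ and put

$$
\phi_h(\theta)=h^N\sin(\xi\cdot\theta/h^2).
$$

For small $h$ we have $L+\phi_he_i\in F_{\mathcal N}$. So there is a triple $(L',\alpha',f')\in\mathcal N$, depending on $h$, with

$$
\|L'-L-\phi_he_i\|_{C^1(\overline\Theta)}\le h^{N+d}.
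$$

Its anticipated losses $u'$ are bounded uniformly in $h$.

Let $\mathcal P$ be the operator (2) formed from the externality fields of the *unperturbed* game $L$, at rate $\alpha'$. Consistency of $f'$ gives

$$
(\mathcal Pu')_l=L'^l+\sum_{j\ne l}\nabla_j(L'^l-L^l)\cdot f_j' .
$$

Hence, uniformly on $\Theta$,

$$
\mathcal Pu'=L+\Big(\phi_h+h^{N-2}\,(\xi_{-i}\cdot f'_{-i})\cos(\xi\cdot\theta/h^2)\Big)e_i+O(h^{N+d}).\tag{9}
$$

**Testing.** Let $\psi_h$ be the packet chosen above, supported in $\Theta$, for rate $\alpha'$ and $r=N+d$. All estimates below are uniform in $\alpha'\in[\alpha/2,3\alpha/2]$. We have

$$
\langle\mathcal Pu',\psi_h\rangle=\langle u',\mathcal P^\top\psi_h\rangle=O(h^{N+d}).
$$

In Case 1 this is Proposition 4.4(a). In Case 2, Proposition 4.4(b) handles the first two components. For $j\ge3$ we have $\nabla_ju_j'=-f_j'/\alpha'=0$, so (W2) handles the others.

Also, $\langle L,\psi_h\rangle=O(h^\infty)$ by (W2), and $\int\phi_h\psi_{h,i}=O(h^{N+d})$ by (W1). Pairing (9) with $\psi_h$ therefore yields

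$$
I_h(f'):=h^{-d}\int(\xi_{-i}\cdot f'_{-i})\cos(\xi\cdot\theta/h^2)\,\psi_{h,i}\,d\theta=O(h^2).\tag{10}
$$

On the other hand, substitute $\theta=ht$ in $I_h(f)$. Continuity of $f$, dominated convergence and the Riemann–Lebesgue lemma give

$$
I_h(f)=\kappa c_i\int\frac{1+e^{2\mathrm i\xi\cdot t/h}}2\,e^{-S(t,t)/2}\,dt+o(1)=\kappa\gamma+o(1).
$$

Moreover, $|I_h(f')-I_h(f)|\le\delta|\xi|\Gamma+o(1)$. Thus $|I_h(f')|\ge|\kappa\gamma|/2-o(1)$, which contradicts (8) and (10). ∎

## Appendix D. Proof of Theorem 4.6

**Removing the data from the operator.** Let $f$ be exactly consistent for (4), with anticipated losses $u_i$. Change coordinates by $\theta_2=A(s)$ and $\theta_3=B(t)$, so that $\partial_s=a\,\partial_{\theta_2}$ and $\partial_t=b\,\partial_{\theta_3}$. Put

$$
U_1=ab\,u_1,\qquad U_2=b\,u_2,\qquad U_3=a\,u_3 .
$$

Substituting (1) into the anticipated losses gives

$$
\begin{aligned}
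U_1+\alpha\,\partial_sU_2+\alpha x\,\partial_tU_3&=ab\,(g+A+xB),\\
U_2+\alpha\,\partial_xU_1+\alpha\,\partial_tU_3&=ab\,(x+B)+\tfrac12bA^2,\\
U_3+\alpha\,\partial_yU_1+\alpha\,\partial_sU_2&=ab\,(y+A)+\tfrac12aB^2 .
\end{aligned}\tag{11}
$$

Write this as $\mathcal QU=G$. The operator $\mathcal Q$ does not depend on $(g,a,b)$.

Suppose extra players or parameters are present. Integrating (11) against a test function of the extra variables, with integral one, gives a solution in four variables. It therefore suffices to treat (11).

**Exact solutions of the transposed system.** The equation $\mathcal Q^\top\psi=0$ reads

$$
\psi_1=\alpha(\partial_x\psi_2+\partial_y\psi_3),\qquad
\psi_2=\alpha\,\partial_s(\psi_1+\psi_3),\qquad
\psi_3=\alpha\,\partial_t(x\psi_1+\psi_2).
$$

Fix a point $P_0=(x_0,y_0,s_0,t_0)$ with $x_0\ne0$, and work in a small neighbourhood of it where $xx_0>0$. For real $\sigma,\tau\ne0$ and real $\eta$, consider

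$$
e^{\mathrm i[\sigma(s-s_0)/\alpha+\tau(t-t_0)/\alpha+\eta(y-y_0)]}\;W(x)\,(\mu,1,\rho),\tag{12}
$$

where

$$
\mu=-\frac{1+1/(\sigma\tau)}{x-\mathrm i/\tau},\qquad\rho=\frac{1-\mathrm ix/\sigma}{x-\mathrm i/\tau}.
$$

These satisfy $\mathrm i\sigma(\mu+\rho)=1$ and $\mathrm i\tau(x\mu+1)=\rho$, so the second and third equations hold. The first holds when

$$
\frac{W'}W=\frac\mu\alpha-\mathrm i\eta\rho
=\frac\mu\alpha-\frac{\mathrm i\eta}x+\eta\,\frac{1/\tau-x^2/\sigma}{x(x-\mathrm i/\tau)}.\tag{13}
$$

Normalize $W(x_0)=1$. For $\nu\in\mathbb R^3$ with $|\nu|\le1$, take

$$
\sigma=\frac{x_0^2}{h^2}+\frac{\nu_1}h,\qquad
\tau=\frac1{h^2}+\frac{\nu_2}h,\qquad
\eta=\frac{x_0}{h^3}+\frac{\nu_3}h .
$$

Then $\mu$ and $\rho$ are smooth in $(x,\nu,h)$ up to $h=0$. So is $h$ times the last term of (13), whose value at $h=0$ is $x_0(x^{-2}-x_0^{-2})$. Integrating (13) gives

$$
W(x)=\exp\Big(-\mathrm i\eta\log\frac x{x_0}-\frac{(x-x_0)^2}{h\,xx_0}\Big)\,m(x,\nu,h,\alpha),
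$$

where $m$ is smooth up to $h=0$ and equals $1$ at $x=x_0$.

**Localization.** Average (12) over $\nu$ against a smooth probability density $\omega$ supported in the unit ball. With

$$
\zeta=\Big(\frac{s-s_0}\alpha,\ \frac{t-t_0}\alpha,\ y-y_0-\log\frac x{x_0}\Big),
$$

we obtain the exact solution

$$
\Psi_h=e^{\mathrm i(x_0^2\zeta_1+\zeta_2)/h^2+\mathrm ix_0\zeta_3/h^3}\;e^{-(x-x_0)^2/(hxx_0)}\int e^{\mathrm i\nu\cdot\zeta/h}\,m\,(\mu,1,\rho)\,\omega(\nu)\,d\nu .
$$

The integral and its $x$-derivatives are Schwartz functions of $\zeta/h$. This holds uniformly in $x$, in small $h$, and in $\alpha$ from a compact subset of $(0,\infty)$. Hence $\Psi_h=O(h^\infty)$ outside any fixed neighbourhood of $P_0$.

Let $\psi_h=\chi\Psi_h$ for a cutoff $\chi$ equal to $1$ near $P_0$. With the same uniformity in $\alpha$, we have the following.

- **(i)** $\sup|\mathcal Q^\top\psi_h|=O(h^\infty)$.
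- **(ii)** $\psi_{h,1}(P_0)\to-1/x_0$, and $\sup|\nabla\psi_h|=O(h^{-3})$.
- **(iii)** $\int F\psi_h=O(h^\infty)$ whenever $F$ and all its derivatives in *one* of the variables $y,s,t$ are bounded uniformly in $h$.

For (iii), integrate by parts in that variable. The phase has constant derivative of order at least $h^{-2}$, while each derivative of the amplitude costs at most $h^{-1}$.

**The category argument.** Fix a rational open box $\Omega\subset\mathbb R^4$ and an integer $K\ge1$. Let $\mathcal D_{\Omega,K}$ be the set of data for which (11) has a solution with $\|U\|_{L^1(\Omega)}\le K$ for some $\alpha\in[1/K,K]$. It suffices to show that each such set is nowhere dense.

Take any $(g,a,b)\in\mathcal D$ and any open neighbourhood of it. Choose $P_0\in\Omega$ with $x_0\ne0$, and a cutoff supported in $\Omega$. Let $\beta\ge0$ be a smooth bump function with integral one, and put

$$
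\phi_1=h^N\beta\Big(\frac{x-x_0}{h^4}\Big)\beta\Big(\frac{y-y_0}{h^4}\Big),\qquad
\phi_2=h^N\beta\Big(\frac{s-s_0}{h^4}\Big),\qquad
\phi_3=h^N\beta\Big(\frac{t-t_0}{h^4}\Big).
$$

For a sufficiently large fixed $N$ and all small $h$, the data $(g+\phi_1,a+\phi_2,b+\phi_3)$ lie in the given neighbourhood.

Let $G_h$ be the corresponding right-hand side of (11). Its first component contains the term

$$
(a+\phi_2)(b+\phi_3)\phi_1=a(b+\phi_3)\phi_1+\phi_2b\,\phi_1+\phi_1\phi_2\phi_3 .
$$

All other terms of $G_h$ have $y$-derivatives bounded uniformly in $h$. In the display, the first summand has uniformly bounded $s$-derivatives, and the second has uniformly bounded $t$-derivatives. By (iii), only $\phi_1\phi_2\phi_3$ contributes more than $O(h^\infty)$ to the pairing with $\psi_h$.

This product is nonnegative, has integral $h^{3N+16}$, and is supported within $O(h^4)$ of $P_0$. By (ii),

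$$
\langle G_h,\psi_h\rangle=h^{3N+16}\big(-1/x_0+o(1)\big).
$$

Together with (i), this shows that for a sufficiently small fixed $h$,

$$
\inf_{\alpha\in[1/K,K]}\Big(|\langle G_h,\psi_h\rangle|-K\sup|\mathcal Q^\top\psi_h|\Big)>0 .
$$

The right-hand side of (11) depends continuously on the data, uniformly on $\Omega$. The inequality therefore persists on an open set of data around the perturbed triple. None of these data lies in $\mathcal D_{\Omega,K}$, because a solution would give

$$
|\langle G,\psi_h\rangle|=|\langle U,\mathcal Q^\top\psi_h\rangle|\le K\sup|\mathcal Q^\top\psi_h| .
$$

Hence $\mathcal D_{\Omega,K}$ is nowhere dense. ∎

## Appendix E. Proof of Theorem 4.7

It suffices to treat $\gamma\le1$. Define the look-ahead maps and the corresponding fields

$$
\Lambda_l(\theta)=\big(\theta_l,\theta_{-l}+f_{-l}(\theta)\big),\qquad\widetilde X_{lj}=X_{lj}\circ\Lambda_l .
$$

As $\varepsilon\to0$, the values and first derivatives of $\widetilde X_{lj}$ at $\theta_0$ approach those of $X_{lj}$. Fix $\varepsilon<1$ small enough that $\widetilde X$ is twisted at $\theta_0$. This choice does not depend on $\alpha$ or $f$.

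Since $\|Df(\theta_0)\|<1$, each $\Lambda_l$ is a local diffeomorphism. Shrink $\Theta$ so that each is a diffeomorphism on a neighbourhood of $\overline\Theta$. This only strengthens the conclusion.

Let $\widetilde{\mathcal P}$ be the operator (2) formed from $\widetilde X$. Proposition 4.4(a) gives packets for it, supported in $\Theta$. Choose $i$ with $c_i\ne0$. Since $2\gamma>1$, we can fix an integer $R>3N$ such that

$$
2\gamma(R-3N)>R+3d.\tag{14}
$$

For a nonzero smooth bump function $\beta\ge0$ on $\mathbb R^d$, put

$$
\phi(\theta)=h^R\beta\Big(\frac{\theta-\Lambda_i(\theta_0)}{h^3}\Big),\qquad L'=L+\phi\,e_i .
$$

Then $\delta=\|\phi\|_{C^N}=O(h^{R-3N})$.

Suppose $f'$ is exactly consistent for $L'$ and $\sup|f'-f|\le\delta^\gamma$. Let $w=u'-u$ be the difference of the anticipated losses. It is bounded uniformly in $h$, and $f_j'-f_j=-\alpha\nabla_jw_j$.

Expand $L^l$ to first order around $\Lambda_l(\theta)$. The remainder is $O(\delta^{2\gamma})$. Evaluating $\phi$ at $\Lambda_i(\theta)$ instead of at the look-ahead point of $f'$ costs $O(\delta^{1+\gamma})$, which is also $O(\delta^{2\gamma})$. Therefore

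$$
\widetilde{\mathcal P}w=(\phi\circ\Lambda_i)\,e_i+O(\delta^{2\gamma})
$$

uniformly on $\Theta$.

Pair this identity with a packet for $r=R+3d+1$. By (W1) and (14),

$$
\int(\phi\circ\Lambda_i)\,\psi_{h,i}=O(h^r)+O(\delta^{2\gamma})=o(h^{R+3d}).
$$

However, $\phi\circ\Lambda_i$ is nonnegative, and its integral is at least a positive constant times $h^{R+3d}$. It is supported within $O(h^3)$ of $\theta_0$, where $\psi_{h,i}=c_i+O(h)$ by (W1). The left-hand side thus has modulus at least a positive constant times $h^{R+3d}$. This contradiction shows that no such $f'$ exists for small $h$. ∎
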